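\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{midef}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{The computational cost of ties in Bayesian nonparametric\\ survival analysis with multiple samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Vectors of completely random measures give conjugate priors for the survival functions of $d$ related samples. Riva-Palacio and Leisen (2018) reduced the likelihood and the posterior mean in this model to evaluations of the Laplace exponent. When $n_i$ members of sample $i$ die at a common time, their formula uses $\prod_i(n_i+1)$ evaluations. We prove that this number cannot be lowered even by one, provided that at least two samples have deaths at that time and at least two have survivors. The bound concerns algorithms that must work for every absolutely continuous L\'evy measure with given margins, where the margins have infinite mass and positive continuous densities. It holds even if the algorithm is adaptive and randomized, receives exact values at arbitrary real arguments, and only has to approximate the likelihood contribution of the tie within a fixed factor. We also show that full knowledge of the prior does not remove the difficulty. For a fixed stationary gamma prior with samples located on the square lattice, the Laplace exponent is computable in polynomial time. Yet it is NP-hard, in the worst case over tied data, to approximate the posterior mean of a survival probability within any constant smaller than $1/2$.

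\section{Introduction}

Survival times are often collected in several related groups and recorded on a common calendar. For example, a registry may follow patients in many hospitals and report each survival time in months. Deaths in different hospitals are then recorded at the same time. Priors built from dependent completely random measures give positive probability to such ties, because one jump of the underlying process can affect all the hospitals. This paper determines how expensive it is to condition on them.

Neutral to the right (NTR) priors are due to \cite{doksum}, and their conjugacy under right censoring to \cite{fp}. They were extended to two samples in \cite{el}, and to any number $d$ of samples by Riva-Palacio and Leisen \cite{rl}. Later work developed the construction for regression \cite{rlg} and for restricted mean survival times \cite{rll}, using the compound random measures of \cite{gl}. In \cite{rl}, the likelihood and the posterior mean are written in terms of the Laplace exponent $\psi$ of the prior, and the remark closing Section 3 of that paper identifies the evaluation of $\psi$ as the requirement for implementing the method. The link is their Lemma 1, an inclusion--exclusion formula. For a time at which $n_i$ members of group $i$ die, it involves
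\[
M(n)=\prod_{i=1}^d(n_i+1)
\]
values of $\psi$. This is harmless for $d=2$, but it grows exponentially with the number of groups in the tie. One might hope for a shorter formula, or at least a cheap approximation.

We give two lower bounds. Theorem 1 shows that, when at least two groups have deaths and at least two have survivors, $M(n)$ is exactly the number of evaluations needed by a method that works for every dependence structure with given regular margins. Adaptivity, randomization and an arbitrarily large approximation factor do not save a single evaluation. Theorem 2 concerns methods that may use the prior in any way. It exhibits one prior, with gamma margins and an easily computed Laplace exponent, for which no polynomial time algorithm approximates the posterior mean on all data sets appreciably better than the constant $1/2$, unless $\mathrm{P}=\mathrm{NP}$.

The closest result to Theorem 1 that we know is that of Chakrabarty and Huang \cite{ch} on coverage functions, which can be viewed as Laplace exponents of measures on $\{0,\infty\}^d$. They show that $2^k$ queries can be needed to detect a negative inclusion--exclusion coefficient of order $k+1$. We borrow their idea of masking one coefficient by large coefficients of lower order. Their bound does not transfer to finite jumps, where real arguments carry much more information. For instance, if the L\'evy measure is carried by $\{0,1\}^d$, then polynomial interpolation along the diagonal recovers its mass at $(1,\dots,1)$ from $d$ evaluations. Theorem 1 allows real arguments, multiple deaths per group and prescribed margins, and it gives the exact count. Its proof uses the partial derivative method of \cite{nw} and a compactness argument for exponential sums of the kind found in \cite{schmidt}.

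As for Theorem 2, exact and approximate inference in Bayesian networks are NP-hard \cite{cooper,dl}, and an exponential inclusion--exclusion formula for noisy-OR networks appears in \cite{heckerman}. Closer to our example, Cardin and Quesada \cite{cq} show that cumulants of Gaussian optical states count Hamiltonian cycles, so that computing them exactly is \#P-hard. These hardness results encode the instance in the model. In Theorem 2 the prior is fixed, the instance is carried by the locations and survival times alone, and even a crude approximation is ruled out.

Section 2 recalls the model and introduces the gamma prior. Section 3 states the lower bounds. Section 4 discusses what they mean for the Clayton family used in \cite{rl}. The proofs are collected in the appendix.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, $e_i$ for the canonical basis vectors and $\one=(1,\dots,1)$. For $k,n\in\N^d$ we put $|k|=\sum_i k_i$ and $\binom nk=\prod_i\binom{n_i}{k_i}$. Inequalities between vectors are coordinatewise.

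\subsection{Vectors of completely random measures}

Let $\rho$ be a L\'evy measure on $[0,\infty)^d\setminus\{0\}$, meaning that $\int\min\{1,|s|\}\rho(\dd s)<\infty$. Let $(\mu_1,\dots,\mu_d)$ be the vector of completely random measures on $(0,\infty)$ with intensity $\rho(\dd s)\dd t$. Its Laplace exponent $\psi$ is given by
\[
\mathbb{E}\big[e^{-\sum_i\lambda_i\mu_i(0,t]}\big]=e^{-t\psi(\lambda)},\qquad
\psi(\lambda)=\int(1-e^{-\langle\lambda,s\rangle})\rho(\dd s),\qquad\lambda\in[0,\infty)^d .
\]
In \cite{rl} time is measured on a general scale $\gamma(t)$; we take $\gamma(t)=t$. Given the random measures, the survival times are independent, and those in group $i$ have survival function $S_i(t)=e^{-\mu_i(0,t]}$.

Let $\nu_1,\dots,\nu_d$ be L\'evy measures on $(0,\infty)$ with positive densities and infinite mass, and put $U_i(x)=\nu_i((x,\infty))$. We denote by $\mathcal{L}(\nu)$ the set of absolutely continuous L\'evy measures on $(0,\infty)^d$ with these margins. Choosing an element of $\mathcal{L}(\nu)$ amounts to choosing a L\'evy copula with a density. The Clayton L\'evy copula with parameter $\theta>0$ gives the element determined by
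\begin{equation}\label{clayton}
\rho\Big(\prod_i(x_i,\infty)\Big)=\Big(\sum_iU_i(x_i)^{-\theta}\Big)^{-1/\theta}.
\end{equation}

\subsection{Ties and the posterior mean}

For $q,n\in\N^d$ with $n\neq0$, define
\[
f_{q,n}(s)=e^{-\langle q,s\rangle}\prod_{i=1}^d(1-e^{-s_i})^{n_i},\qquad
I(q,n)=\int f_{q,n}\,\dd\rho,\qquad
h_i(q,n)=\frac{I(q,n+e_i)}{I(q,n)}.
\]
Consider right-censored data with distinct death times $T_j$, and let $N(\tau)\in\N^d$ count the individuals at risk at time $\tau$. Among those at risk at $T_j$, let $n^{(j)}$ count the ones who die and $q^{(j)}$ the ones who survive. The likelihood is $\exp\{-\int_0^\infty\psi(N(\tau))\dd\tau\}\prod_jI(q^{(j)},n^{(j)})$. When it is positive, the posterior mean of $S_i(t)$ is
\begin{equation}\label{mean}
\hat S_i(t)=\exp\Big\{-\int_0^t\big[\psi(N(\tau)+e_i)-\psi(N(\tau))\big]\dd\tau\Big\}\prod_{j:\,T_j\le t}\big\{1-h_i(q^{(j)},n^{(j)})\big\}.
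\end{equation}
For absolutely continuous $\rho$ this follows from Theorem 1 of \cite{rl}. Appendix A.1 recalls the argument in a form that needs no density. The integrand in \eqref{mean} lies in $[0,\psi(e_i)]$. The number $h_i$ is the predictive hazard of group $i$ at the tie: the probability that a new member of that group, alive just before the tie, dies in it.

In compact form, Lemma 1 of \cite{rl} reads
\begin{equation}\label{ie}
I(q,n)=\sum_{0\le k\le n}(-1)^{|k|+1}\binom nk\psi(q+k).
\end{equation}
Thus $M(n)$ evaluations of $\psi$ give $I(q,n)$ exactly, and $M(n+e_i)\le2M(n)$ evaluations give $h_i(q,n)$ exactly.

\subsection{Working example}

Suppose that the groups are located at distinct sites $x_1,\dots,x_d$ of $\Z^2$, and fix $\beta\in(0,1/4)$. Give a nearest-neighbour walk $w$ with $|w|$ steps the weight $\beta^{|w|}$, and let $G(x)$ be the total weight of the walks from $0$ to $x$. This is the covariance function of the stationary first-order conditional autoregression \cite{besag}. The \emph{lattice gamma prior} has Laplace exponent
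\begin{equation}\label{gamma}
\psi(\lambda)=\log\det\big(\mathrm{Id}+\operatorname{diag}(\lambda)K\big),\qquad K_{ij}=G(x_i-x_j).
\end{equation}
It corresponds to a classical infinitely divisible multivariate gamma law \cite{griffiths,bapat}. Every margin is the gamma process with exponent $\log(1+G(0)\lambda)$. The specifications \eqref{gamma} are consistent as sites are added, so they define a single prior indexed by $\Z^2$. We index groups by their sites. The correlation between $\mu_x(0,t]$ and $\mu_y(0,t]$ is $\{G(x-y)/G(0)\}^2$, which decays exponentially with the distance and, for $x\neq y$, is as small as we please for small $\beta$.

The L\'evy measure is described by loops \cite{lejan}. A loop is a walk $w=(w_0,\dots,w_{|w|})$ in $\Z^2$ with $w_{|w|}=w_0$ and $|w|\ge2$. Let $L_x(w)=\#\{0\le j<|w|:w_j=x\}$. Then
\begin{equation}\label{loops}
\rho=\rho_{\mathrm{axes}}+\sum_{w}\frac{\beta^{|w|}}{|w|}\bigotimes_{i=1}^d\mathrm{Gamma}\big(L_{x_i}(w),1\big).
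\end{equation}
Here the sum runs over the loops that visit some $x_i$, $\mathrm{Gamma}(0,1)$ is the point mass at zero, and $\rho_{\mathrm{axes}}$ has density $e^{-s}/s$ on each coordinate axis. A verification is included in Appendix A.1.

\section{Main results}

We first consider methods that, like \eqref{ie}, learn about the dependence structure only through $\psi$.

\begin{midef}
An \emph{$m$-evaluation algorithm} chooses at most $m$ points of $[0,\infty)^d$ one after another, receives the exact value of $\psi$ at each, and returns a real number. Each point, and the output, is a measurable function of the earlier answers and of a random seed. The algorithm may depend in any way on $q$, $n$ and the margins.
\end{midef}

There is no restriction on running time. We say that $y$ approximates $x>0$ within a factor $R$ if $x/R\le y\le Rx$.

\begin{teo}
Let $d\geq 2$, and let $\nu_1,\dots,\nu_d$ be L\'evy measures with infinite mass and positive continuous densities on $(0,\infty)$. Let $q,n\in\N^d$ each have at least two nonzero entries, and fix $\varepsilon\in(0,1/2)$ and $R\ge1$. Suppose that an $m$-evaluation algorithm performs one of the following tasks with probability at least $1/2+\varepsilon$ for every $\rho\in\mathcal{L}(\nu)$.
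\begin{enumerate}[(i)]
\item If it approximates $I(q,n)$ within a factor $R$, then $m\ge M(n)$.
\item If it approximates $h_1(q,n)$ with additive error at most $1/2-\varepsilon$, then $m\ge M(n)$.
\item If it approximates $h_1(q,n)$ within a factor $R$, then $m\ge M(n+e_1)$.
\end{enumerate}
\end{teo}

The proof is in Appendix A.3. Gamma and stable margins satisfy the assumptions. Formula \eqref{ie} attains the bounds (i) and (iii) with no error at all, and attains (ii) up to a factor of two. The condition on $q$ cannot be dropped from (i): if $q$ lies on a coordinate axis, then the term $\psi(q)$ in \eqref{ie} is already known from the margins.

Suppose that the data contain a single death time $T$. Then \eqref{mean} gives $|1-\hat S_1(T)-h_1(q,n)|\le T\psi(e_1)$, and $\psi(e_1)$ depends only on $\nu_1$. Applying (ii) with $\varepsilon/2$ gives the following consequence.

\begin{cor}
In the setting of Theorem 1, let the data consist of deaths $n$ at a time $T$ with $T\psi(e_1)\le\varepsilon/2$, and of survivors $q$ who are censored afterwards. An algorithm that approximates $\hat S_1(T)$ within $1/2-\varepsilon$, with probability at least $1/2+\varepsilon$ for every $\rho\in\mathcal{L}(\nu)$, needs at least $M(n)$ evaluations.
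\end{cor}

Theorem 1 rests on an inequality for short exponential sums. Let $Z$ be the set of points of $(0,\infty)^d$ with dyadic rational coordinates. Put
\[
g_\lambda(s)=e^{-\langle\lambda,s\rangle}-\sum_{i=1}^de^{-\lambda_is_i}+d-1,\qquad
\mathcal{P}_m=\Big\{\sum_{j=1}^mc_jg_{\lambda_j}:\ c_j\in\R,\ \lambda_j\in[0,\infty)^d\Big\}.
\]
The number $-g_\lambda(s)$ is the change in $\psi(\lambda)$ when unit mass is added at $s$ and compensated on the axes so as to preserve the margins.

\begin{lem}
Let $q\in\N^d$ have at least two nonzero entries, let $n\in\N^d\setminus\{0\}$ and $m<M(n)$, and put $f=f_{q,n}$. For all $a,b\in Z$ and $\delta>0$ there are a finite set $Z_0\subset Z$ and numbers $p_z>0$ with $\sum_{z\in Z_0}p_z\le\delta$ such that
\begin{equation}\label{key}
\frac{|P(a)|}{f(a)}+\frac{|P(b)|}{f(b)}\le\delta\max_{z\in Z_0}p_z^2\,\frac{|P(z)|}{f(z)}\qquad\text{for all }P\in\mathcal{P}_m .
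\end{equation}
\end{lem}

Appendix A.2 contains the proof. The lemma says that any combination of $m$ evaluations that responds to mass at $a$ or $b$ responds much more strongly to some mass that hardly contributes to $I(q,n)$. The set $Z_0$ does not depend on the evaluation points, and this is what allows us to handle adaptive algorithms.

Theorem 1 leaves open that each prior with an explicit Laplace exponent has a shortcut of its own. The working example shows that this is not so, unless $\mathrm{P}=\mathrm{NP}$.

\begin{teo}
Fix a rational $\beta\in(0,1/4)$, a number $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. For the lattice gamma prior, $\psi$ can be computed at rational arguments, with error at most $2^{-p}$, in time polynomial in $p$ and in the length of the input. Nevertheless, the following problems are NP-hard under polynomial time Turing reductions, even if the coordinates of the sites are written in unary and the observations are listed one by one.
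\begin{enumerate}[(i)]
\item Given uncensored, possibly tied, survival times at finitely many sites, a further site $o$ and a time $t$, approximate $\hat S_o(t)$ with additive error at most $1/2-\varepsilon$.
\item Given $d$ sites, each with one patient and all patients dying at the same time, approximate the likelihood contribution $I(0,\one)$ within a factor $2^{d^C}$.
\end{enumerate}
\end{teo}

The proof is given in Appendix A.5. The error in (i) is the largest possible, since the answer $1/2$ always has error at most $1/2$.

The reason for the hardness is that a tie must be explained by one loop that visits all the tied sites, and short loops are much more likely than long ones. The posterior therefore carries the solution of a travelling salesman problem. To make this precise, let $X\subset\Z^2$ have $p\ge2$ elements and indicator vector $\one_X$, and define
\[
\Theta(X)=\max\prod_{i=1}^pG(x_{i+1}-x_i),
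\]
where the maximum is over the orderings $x_1,\dots,x_p$ of $X$, with $x_{p+1}=x_1$.

\begin{lem}
For the lattice gamma prior and all integers $0\le j<r$,
\[
(r+1)^{-4G(0)p^2}\,\Theta(X)\le I(j\one_X,\one_X)\le I(0,\one_X)\le p!\,\Theta(X).
\]
\end{lem}

This is proved in Appendix A.4.

\begin{remark}
Both theorems are worst-case statements. The difficult L\'evy measures in Theorem 1 depend on $(q,n)$, and in both proofs the observed tie is very unlikely under the prior. We make no claim about data generated from the model itself. For data without ties, \eqref{mean} and \eqref{ie} use a number of evaluations that is linear in the sample size.
\end{remark}

\section{Applications}

Consider twenty hospitals, each of which records two deaths in the same month and still has patients under observation. A routine that accepts an arbitrary Laplace exponent with given gamma or stable margins needs, in the worst case, $3^{20}=3\,486\,784\,401$ calls to approximate the contribution of this month to the likelihood, whatever relative accuracy is requested. Any saving has to come from further structure in the prior, and by Theorem 2 a closed form for $\psi$ is not enough.

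The families studied in \cite{rl} do have such a structure, namely conditional independence of the jump heights. The following calculation is the usual frailty representation of an Archimedean copula \cite{mo}, and we include it to show where the lower bounds stop. The right-hand side of \eqref{clayton} equals
\[
\frac1{\Gamma(1/\theta)}\int_0^\infty y^{1/\theta-1}\prod_{i=1}^dQ_{i,y}((x_i,\infty))\,\dd y,\qquad Q_{i,y}((x,\infty))=e^{-yU_i(x)^{-\theta}},
\]
where each $Q_{i,y}$ is a probability measure on $(0,\infty)$. Hence $\rho$ is a mixture of product measures, and
\[
I(q,n)=\frac1{\Gamma(1/\theta)}\int_0^\infty y^{1/\theta-1}\prod_{i=1}^d\Big\{\int_0^\infty e^{-q_is}(1-e^{-s})^{n_i}Q_{i,y}(\dd s)\Big\}\dd y .
\]
The working example of \cite{rl}, which is a compound random measure \cite{gl}, has $U_i(x)=Ax^{-\sigma}/\Gamma(1-\sigma)$ and $\theta=1/\sigma$. The $Q_{i,y}$ are then exponential laws, and with $\mathrm{B}$ the beta function we obtain
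\[
I(q,n)=\frac{A}{\Gamma(\sigma)\Gamma(1-\sigma)}\int_0^\infty y^{\sigma-1}\prod_{i=1}^d\big\{y\,\mathrm{B}(q_i+y,n_i+1)\big\}\,\dd y .
\]
For the twenty hospitals this is one integral of a product of twenty positive factors. So for these families the exponentially long sum \eqref{ie} can be avoided, whereas over the whole class $\mathcal{L}(\nu)$ it cannot be shortened.

\section*{Appendix}

\subsection*{A.1\quad Verification of (\ref{mean}), (\ref{ie}) and (\ref{loops})}

Formula \eqref{ie} follows by expanding $f_{q,n}$ and using $\sum_k(-1)^{|k|}\binom nk=0$.

For small $\eta>0$, consider the event that each death observed at $T_j$ occurs in $(T_j-\eta,T_j]$ and that each censored individual outlives its censoring time. By independence of increments, its probability is a product over time intervals. Intervals without deaths contribute $\exp\{-\int\psi(N(\tau))\dd\tau\}$. An interval $(T_j-\eta,T_j]$ with counts $(q,n)$ contributes
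\[
\sum_{0\le k\le n}(-1)^{|k|}\binom nke^{-\eta\psi(q+k)}=\eta I(q,n)+O(\eta^2).
\]
This gives the likelihood. Inserting the factor $S_i(t)$ in the expectation is the same as adding a member of group $i$ who is censored at $t$. Taking the ratio, letting $\eta\to0$ and using $I(q+e_i,n)=I(q,n)-I(q,n+e_i)$ gives \eqref{mean}.

For \eqref{loops}, keep only the loops inside a finite box that contains the sites. Let $A$ be the adjacency matrix of the box, extend $\lambda$ by zero, and put $D=(\mathrm{Id}+\operatorname{diag}\lambda)^{-1}$. The Laplace exponent of the resulting measure is
\[
-\log\det D+\sum_{j\ge1}\frac{\beta^j}{j}\big\{\operatorname{tr}A^j-\operatorname{tr}(DA)^j\big\}
=\log\det\big(\mathrm{Id}+\operatorname{diag}(\lambda)(\mathrm{Id}-\beta A)^{-1}\big).
\]
The last determinant reduces to the $d\times d$ block indexed by the sites. As the box increases to $\Z^2$, monotone convergence gives \eqref{gamma}. \qed

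\subsection*{A.2\quad Proof of Lemma 1}

We may assume $q_1,q_2\ge1$. Write a positive dyadic rational as $x=k2^{-l}$, with $k$ an integer and $l\ge0$ minimal, and put $\omega(x)=k^{-2}(1+l)^{-2}$. These numbers are summable. For $z\in Z$ let $p_z$ be proportional to $\prod_i\omega(z_i)$, with $\sum_{z\in Z}p_z=\delta$.

Suppose that \eqref{key} fails for every finite $Z_0$, and take finite sets $Z_r$ increasing to $Z$. After rescaling, there are $P_r=\sum_{j=1}^mc_{r,j}g_{\lambda_{r,j}}$ for which the left-hand side of \eqref{key} equals $1$ and $|P_r(z)|\le f(z)/(\delta p_z^2)$ on $Z_r$. Pass to a subsequence along which $P_r$ converges pointwise on $Z$ to a function $P$, and each coordinate $\lambda_{r,j,i}$ converges to some $\lambda_{j,i}\in[0,\infty]$. Then $P$ is not identically zero, and for some constant $C_0$,
\begin{equation}\label{envelope}
|P(z)|\le C_0\,f(z)\prod_i\omega(z_i)^{-2},\qquad z\in Z.
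\end{equation}
We derive a contradiction in three steps.

\medskip\noindent\emph{Step 1: $P$ is the restriction of an entire function $Q$.}
Let $\mathsf{T}_{i,\eta}$ be the shift by $\eta$ in coordinate $i$, and put $\lambda_{r,0,i}=\lambda_{0,i}=0$. As a function of $s_i$, $P_r$ is a linear combination of the functions $e^{-\lambda_{r,j,i}s_i}$, $0\le j\le m$. It is therefore annihilated by $\prod_{j=0}^m(\mathsf{T}_{i,\eta}-e^{-\eta\lambda_{r,j,i}})$. For $\eta=2^{-l}$ we may pass to the limit and obtain
\[
\prod_{j=0}^m\big(\mathsf{T}_{i,\eta}-e^{-\eta\lambda_{j,i}}\big)P=0\quad\text{on }Z,\qquad\text{where }e^{-\infty}=0.
\]
At most $m$ of the factors are pure shifts. Hence, on $Z^\eta=\eta\{m+1,m+2,\dots\}^d$, $P$ satisfies in each coordinate the linear recurrence formed by the factors with $\lambda_{j,i}<\infty$.

Let $V_i$ be spanned by the functions $x^ke^{-\lambda x}$, where $\lambda$ is a finite value in the list $\lambda_{0,i},\dots,\lambda_{m,i}$ and $k$ is less than its multiplicity in the list. Restriction to $\eta\{m+1,m+2,\dots\}$ maps $V_i$ bijectively onto the solutions of the $i$th recurrence. So $P$ agrees on $Z^\eta$ with a unique element of $V_1\otimes\dots\otimes V_d$. Since $Z^\eta\subset Z^{\eta/2}$, this element $Q$ does not depend on $\eta$. The sets $Z^\eta$ exhaust $Z$, so $P=Q$ on $Z$.

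\medskip\noindent\emph{Step 2: the $M(n)$ derivatives $\partial^\alpha Q$, $0\le\alpha\le n$, are linearly independent.}
Fix positive dyadic values of all coordinates except the $i$th, and take $s_i=2^{-l}$. By \eqref{envelope}, $Q=O(l^42^{-ln_i})$ as $l\to\infty$. So this analytic function of $s_i$ vanishes to order at least $n_i$ at zero. By continuity and analyticity, the same holds for all values of the other coordinates. Consequently $\partial^\kappa Q(0)\ne0$ implies $\kappa\ge n$.

Since $Q\neq0$, there is a lexicographically smallest $\kappa$ with $\partial^\kappa Q(0)\ne0$. Suppose that $\sum_{0\le\alpha\le n}b_\alpha\partial^\alpha Q=0$ is a nontrivial relation, and let $\alpha^*$ be the lexicographically largest index with $b_{\alpha^*}\neq0$. Apply $\partial^{\kappa-\alpha^*}$ and evaluate at zero. Every term with $\alpha\neq\alpha^*$ vanishes by the minimality of $\kappa$. This leaves $b_{\alpha^*}\partial^\kappa Q(0)=0$, which is impossible.

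\medskip\noindent\emph{Step 3: any $m+1$ derivatives of $Q$ are linearly dependent.}
For a positive integer $J$, the operator $\Delta_J=(1-\mathsf{T}_{1,J})(1-\mathsf{T}_{2,J})$ annihilates all functions of a single coordinate. Thus $\Delta_JP_r$ is a linear combination of the $m$ exponentials $e^{-\langle\lambda_{r,j},s\rangle}$. Each exponential, evaluated at the points $x_k+y_l$, gives a matrix of rank one. Therefore
\[
\det\big[\Delta_JP_r(x_k+y_l)\big]_{k,l=0}^m=0\qquad\text{for all }x_0,\dots,x_m,y_0,\dots,y_m\in Z.
\]
Let $r\to\infty$ and then $J\to\infty$. For fixed $z$ we have $\omega(z_i+J)^{-2}=O(J^4)$, so \eqref{envelope} and $q_1,q_2\ge1$ give $\Delta_JP(z)=P(z)+O(J^8e^{-J})$. It follows that $\det[Q(x_k+y_l)]=0$ for arguments in $Z$, and hence, by continuity and analyticity, for all real arguments.

The variable $x_k$ occurs only in row $k$. Applying $\partial^{\alpha_k}$ in $x_k$ at $x_k=0$, for each $k$, gives $\det[\partial^{\alpha_k}Q(y_l)]=0$ for all $y_0,\dots,y_m$. So $\partial^{\alpha_0}Q,\dots,\partial^{\alpha_m}Q$ are linearly dependent.

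\medskip
Since $m+1\le M(n)$, Steps 2 and 3 contradict each other. \qed

\subsection*{A.3\quad Proof of Theorem 1}

Put $n^*=n$ in cases (i) and (ii), and $n^*=n+e_1$ in case (iii). Suppose that $m<M(n^*)$, and let $f=f_{q,n^*}$. Let $\delta\in(0,1/2)$ be small, depending only on $m$, $\varepsilon$ and $R$. Choose $a,b\in Z$ with $1-e^{-a_1}\le\delta$ and $e^{-b_1}\le\delta$, and take $Z_0$ and $(p_z)$ from Lemma 1 applied to $n^*$.

Let $\xi=(\xi_z)_{z\in Z_0}$ be a standard normal vector and $E=\{|\xi_z|\le1/p_z\text{ for all }z\in Z_0\}$. Markov's inequality gives $\mathbb{P}[E^c]\le\sum p_z\le\delta$.

\medskip\noindent\emph{Step 1: a random element of $\mathcal{L}(\nu)$.}
For $\eta>0$, let $\mathsf{u}_x$ be the uniform probability measure on $x+[\eta,2\eta]^d$. For $z\in Z$ put
\[
\sigma_z^+=\frac{\mathsf{u}_z+(d-1)\mathsf{u}_0}{f(z)},\qquad
\sigma_z^-=\frac{\sum_i\mathsf{u}_{z_ie_i}}{f(z)},\qquad
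\sigma_z=\sigma_z^+-\sigma_z^-.
\]
All one-dimensional margins of $\sigma_z$ vanish. Let
\[
B=\sigma_a^-+\sigma_b^-+\sum_{z\in Z_0}2p_z(\sigma_z^++\sigma_z^-).
\]
The margins $B_i$ of $B$ have bounded densities with compact support in $(0,\infty)$. So for small $c>0$ the measures $\nu_i-cB_i$ have positive densities and infinite mass. Let $\rho^\circ$ join them by the Clayton L\'evy copula with parameter $\theta$. For $t=(t_1,t_2)\in[0,1]^2$ define
\[
\rho_{t,\xi}=\rho^\circ+c\Big\{B+t_1\sigma_a+t_2\sigma_b+\sum_{z\in Z_0}p_z^2\xi_z\sigma_z\Big\}.
\]
On $E$ this measure is nonnegative, and therefore belongs to $\mathcal{L}(\nu)$.

We now choose $\eta$, $c$ and $\theta$, in this order. Let $F$ be either $f_{q,n}$ or $f_{q,n+e_1}$, and let $i\ne j$ satisfy $n_i,n_j\ge1$. Since $F$ is continuous and vanishes on the coordinate axes, $\int F\dd\sigma_z^+\to F(z)/f(z)$ and $\int F\dd\sigma_z^-\to0$ as $\eta\to0$. Next, let $U_i^\circ$ denote the marginal tail integrals of $\rho^\circ$. The arithmetic--geometric mean inequality and Jensen's inequality give
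\begin{align*}
\int F\,\dd\rho^\circ\le\int(1-e^{-s_i})(1-e^{-s_j})\,\dd\rho^\circ
&=\int_0^\infty\!\!\int_0^\infty e^{-x-y}\big\{U_i^\circ(x)^{-\theta}+U_j^\circ(y)^{-\theta}\big\}^{-1/\theta}\dd x\,\dd y\\
&\le2^{-1/\theta}\Big\{\int(1-e^{-x})\nu_i(\dd x)\int(1-e^{-y})\nu_j(\dd y)\Big\}^{1/2},
\end{align*}
which tends to zero with $\theta$. We can therefore arrange that, on $E$, for all $t$ and for both choices of $F$,
\begin{equation}\label{approx}
\Big|\frac1c\int F\,\dd\rho_{t,\xi}-t_1\frac{F(a)}{f(a)}-t_2\frac{F(b)}{f(b)}-\sum_{z\in Z_0}(2p_z+p_z^2\xi_z)\frac{F(z)}{f(z)}\Big|\le\delta .
\end{equation}
On $E$ the coefficient $2p_z+p_z^2\xi_z$ lies in $[p_z,3p_z]$.

\medskip\noindent\emph{Step 2: the evaluations reveal almost nothing about $t$.}
We use a standard argument for adaptive Gaussian measurements; compare \cite{acd}. For a function $P$ put
\[
\ell_t(P)=t_1\frac{P(a)}{f(a)}+t_2\frac{P(b)}{f(b)},\qquad
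v(P)=\Big(p_z^2\frac{P(z)}{f(z)}\Big)_{z\in Z_0},\qquad
Y(P)=\ell_t(P)+\langle\xi,v(P)\rangle .
\]
By Lemma 1, $|\ell_t(P)|\le\delta\|v(P)\|_2$ for $P\in\mathcal{P}_m$. If $\psi^*$ is the Laplace exponent of $\rho^\circ+cB$, then that of $\rho_{t,\xi}$ is
\[
\psi^*(\lambda)-c\,Y(g_\lambda)\int e^{-\langle\lambda,s\rangle}\mathsf{u}_0(\dd s).
\]
We answer the algorithm by this formula for every $\xi$, also outside $E$. An evaluation at $\lambda$ is then equivalent to observing $Y(g_\lambda)$.

Fix the seed and the first $j-1$ answers. These determine the points $\lambda_1,\dots,\lambda_j$. Subtract from $g_{\lambda_j}$ a linear combination of $g_{\lambda_1},\dots,g_{\lambda_{j-1}}$ to obtain $P_j\in\mathcal{P}_m$ with $v(P_j)$ orthogonal to $v(g_{\lambda_1}),\dots,v(g_{\lambda_{j-1}})$. Since $Y$ is linear, the new answer is equivalent to $Y(P_j)$.

If $v(P_j)=0$, then $\ell_t(P_j)=0$, so $Y(P_j)=0$ for every $t$. Otherwise rescale $P_j$ so that $\|v(P_j)\|_2=1$. By induction on $j$, given the earlier answers, the projection of $\xi$ on the orthogonal complement of the earlier vectors is standard normal on that subspace. So $Y(P_j)$ is conditionally normal with variance $1$ and mean $\ell_t(P_j)\in[-\delta,\delta]$.

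By the chain rule, the Kullback--Leibler divergence between the laws of the answers under $t$ and under $(0,0)$ is at most $m\delta^2/2$. By Pinsker's inequality and the triangle inequality, the laws of the output under any two values of $t$ are within $\delta\sqrt m$ in total variation.

\medskip\noindent\emph{Step 3: the correct answer reveals $t$.}
The following bounds hold on $E$, by \eqref{approx}.

In case (i), $I(q,n)\le4c\delta$ for $t=(0,0)$, while $I(q,n)\ge c(1-\delta)$ for $t=(0,1)$.

In case (ii), $h_1(q,n)\le5\delta/(1-\delta)$ for $t=(1,0)$, while $h_1(q,n)\ge(1-2\delta)/(1+4\delta)$ for $t=(0,1)$.

In case (iii), compare $t=(\delta,0)$ with $t=(\delta,1)$. Here $f_{q,n}(s)/f(s)=1/(1-e^{-s_1})$. The nonrandom number
\[
\Lambda=\frac{\delta}{1-e^{-a_1}}+\sum_{z\in Z_0}\frac{p_z}{1-e^{-z_1}}
\]
is at least $1$, and $c\Lambda/2\le I(q,n)\le6c\Lambda$ for both values of $t$. Moreover, $I(q,n+e_1)$ is at most $5c\delta$ for the first value and at least $c$ for the second. So $h_1(q,n)$ is at most $10\delta/\Lambda$ for the first and at least $1/(6\Lambda)$ for the second.

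For small $\delta$, there is thus in each case a nonrandom threshold such that, on $E$, every acceptable output lies below it for the first value of $t$ and above it for the second. Under each value, the output is on the correct side with probability at least $1/2+\varepsilon-\delta$. Step 2 then forces $2\varepsilon-2\delta\le\delta\sqrt m$, which is false for small $\delta$. \qed

\subsection*{A.4\quad Proof of Lemma 2}

Since $p\ge2$, the axes do not contribute to $I(j\one_X,\one_X)$. Fix $x_1\in X$. In the sum over loops given by \eqref{loops}, write $1=\sum_{0\le i<|w|}\one\{w_i=x_1\}/L_{x_1}(w)$ and rotate each loop so that it starts at time $i$. This yields
\begin{equation}\label{rooted}
I(j\one_X,\one_X)=\sum_{w:\,w_0=x_1}\frac{\beta^{|w|}}{L_{x_1}(w)}\prod_{x\in X}\big\{(j+1)^{-L_x(w)}-(j+2)^{-L_x(w)}\big\}.
\end{equation}
Only loops that visit all of $X$ contribute, and each contributes at most $\beta^{|w|}$. Cutting such a loop at its first visits to the points of $X$, and summing over the order of these visits, gives the last inequality of the lemma. The middle inequality holds because $f_{q,n}$ decreases in $q$.

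For the first inequality, take an ordering $x_1,\dots,x_p$ that attains $\Theta(X)$. Draw independent walks from $x_i$ to $x_{i+1}$, with probabilities proportional to their weights. Let $w$ be their concatenation and $L=\sum_{x\in X}L_x(w)$. The expected number of visits of the $i$th walk to a site $z$ is
\[
\frac{G(z-x_i)\,G(x_{i+1}-z)}{G(x_{i+1}-x_i)}\le G(0),
\]
because the numerator divided by $G(0)$ is the weight of those walks from $x_i$ to $x_{i+1}$ that visit $z$. Hence $\mathbb{E}[L]\le G(0)p^2$.

For $l\ge1$ we have $(j+1)^{-l}-(j+2)^{-l}\ge(j+1)^{-l}/(j+2)\ge(r+1)^{-2l}$. Also $1/L_{x_1}\ge2^{-L}$. Finally, a given loop is the concatenation of at most $2^L$ tuples of walks, since the cuts occur at visits to $X$. So \eqref{rooted} is at least $\Theta(X)\,\mathbb{E}[(r+1)^{-4L}]$, and Jensen's inequality completes the proof. \qed

\subsection*{A.5\quad Proof of Theorem 2}

Walks with at least $J$ steps contribute at most $(4\beta)^J/(1-4\beta)$ to $G(x)$, and the shorter walks can be counted by dynamic programming in time polynomial in $J$. The determinant in \eqref{gamma} is at least $1$, and its derivatives in the entries of $K$ are at most exponential in a polynomial of the input length. Polynomially many digits of these entries therefore suffice. This proves the statement about $\psi$.

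For hardness we use the theorem of Itai, Papadimitriou and Szwarcfiter \cite{ips}: it is NP-complete to decide whether the subgraph of the square lattice induced by a finite set $V\subset\Z^2$ has a Hamiltonian cycle. We need two lemmas.

Define $u,v>0$ by $\cosh u=1/(2\beta)-1$ and $\cosh v=1/(4\beta)$. Then $\cosh v=\cosh^2(u/2)$ lies strictly between $\cosh(u/2)$ and $\cosh u$, so $\vartheta=v/u\in(1/2,1)$. Put $\zeta=\vartheta-1/2$, and equip $\R^2$ with the norm
\[
\|y\|=\max\big\{|y_1|,\ |y_2|,\ \vartheta(|y_1|+|y_2|)\big\}.
\]

\begin{lem}
We have $G(x)\le G(0)e^{-u\|x\|}$ for all $x\in\Z^2$. There is $c_\beta>0$ such that $G(\ell e_1)\ge c_\beta\ell^{-1}e^{-u\ell}$ for all integers $\ell\ge1$.
\end{lem}

\begin{proof}
Let $y$ be one of $(\pm u,0)$, $(0,\pm u)$, $(\pm v,\pm v)$. Then $2\beta(\cosh y_1+\cosh y_2)=1$, so the weights $\beta\exp\langle y,z\rangle$ on the four unit steps $z$ define a random walk. Its probability of ever visiting $x$ is $e^{\langle y,x\rangle}G(x)/G(0)$, and this is at most $1$. Optimizing over $y$ gives the first claim.

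The Fourier transform of $G$ is $(1-2\beta\cos\phi_1-2\beta\cos\phi_2)^{-1}$. Inverting it and integrating out $\phi_1$ gives
\[
G(\ell e_1)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{-\ell u(\phi)}}{2\beta\sinh u(\phi)}\,\dd\phi,\qquad\cosh u(\phi)=\frac1{2\beta}-\cos\phi .
\]
The function $u(\phi)$ is positive and Lipschitz, with $u(0)=u$. Restricting the integral to $|\phi|\le1/\ell$ gives the second claim.
\end{proof}

The \emph{cell} of $x\in\Z^2$ is the square $x+[-\frac12,\frac12]^2$. The \emph{wall} of a lattice edge $xx'$ is the common side of the cells of $x$ and $x'$.

\begin{lem}
Let $V\subset\Z^2$ have $k\ge3$ points. Suppose that a closed polygon with distinct vertices, among them all points of $V$, has length at most $k+\zeta$ in the norm $\|\cdot\|$. Then the cyclic order that it induces on $V$ is a Hamiltonian cycle. If a vertex $y$ of the polygon lies on the wall of a lattice edge, then that edge belongs to the cycle, and $y$ is interior to the union of the cells of its endpoints.
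\end{lem}

\begin{proof}
The points of $V$ cut the polygon into $k$ arcs. Each has length at least $1$, so each has length at most $1+\zeta<2\vartheta$. Distinct nonadjacent lattice points are at distance at least $2\vartheta$. This proves the first claim.

By symmetry, suppose that $y$ lies on an arc from $0$ to $e_1$. Then $\|y\|+\|y-e_1\|<2\vartheta<2$. The left-hand side is at least $|y_1|+|y_1-1|$ and at least $\vartheta(1+2|y_2|)$. Hence $y\in(-\frac12,\frac32)\times(-\frac12,\frac12)$. The only wall that meets this open rectangle is that of the edge from $0$ to $e_1$.
\end{proof}

Let $V$ be an instance with $k$ points. We may assume that it is connected and contains the origin. We may also assume that $k$ exceeds a constant depending on $\beta$, $\varepsilon$ and $C$, since smaller instances can be solved directly.

\medskip\noindent\emph{Proof of (ii).}
Take $\ell=k^{C+2}$ and the sites $X=\ell V$. If $V$ is Hamiltonian, then $\Theta(X)\ge(c_\beta/\ell)^ke^{-u\ell k}$ by Lemma 3. If not, then $\Theta(X)\le G(0)^ke^{-u\ell(k+\zeta)}$ by Lemmas 3 and 4. Let $\tilde I$ approximate $I(0,\one_X)$ within a factor $2^{k^C}$. By Lemma 2 with $r=1$, the number $\ell^{-1}\log\tilde I$ is at least $-uk-o(1)$ in the first case and at most $-uk-u\zeta+o(1)$ in the second. This decides the instance.

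\medskip\noindent\emph{Proof of (i).}
Put $\ell=2k^4$ and $r=k^6$, and fix a rational $t>0$ with $t\log(1+G(0))\le\varepsilon/2$. For a set $X$ of sites, let $\mathcal{D}(X)$ be the data in which each site of $X$ has $r$ patients, one of whom dies at each of the times $t/r,2t/r,\dots,t$. For $o\notin X$ write $H_j(o)=h_o(j\one_X,\one_X)$. By \eqref{mean},
\begin{equation}\label{sandwich}
1-\frac\varepsilon2-\sum_{j=0}^{r-1}H_j(o)\ \le\ \hat S_o(t)\ \le\ \exp\Big\{-\sum_{j=0}^{r-1}H_j(o)\Big\}.
\end{equation}

For $W\subset V$, dilate the union of the cells of $W$ by the factor $\ell$, and let $\partial W$ be the set of lattice points on the boundary of this region. It has at most $4\ell k=8k^5$ elements. For each $o\in\partial W$, the point $o/\ell$ lies on the wall of some lattice edge $xx'$ with $x\in W$ and $x'\notin W$. Since $\ell$ is even, the region is a union of unit lattice squares, so every walk that leaves it visits $\partial W$.

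The reduction starts from $X=\ell V$ and $W=\{0\}$, and repeats the following round $k-1$ times.
\begin{enumerate}
\item Request an approximation of $\hat S_o(t)$ under $\mathcal{D}(X)$ for every $o\in\partial W$. Select a site $o$ whose answer is smaller than $1/2$.
\item Record an edge $xx'$, with $x\in W$ and $x'\notin W$, whose wall contains $o/\ell$. Add $o$ to $X$ and $x'$ to $W$.
\end{enumerate}
It rejects if $\partial W$ meets $X$ at the start of a round, if no answer is smaller than $1/2$, or if $x'\notin V$. At the end, it accepts exactly when the recorded edges form a Hamiltonian path of $V$ with adjacent endpoints. There are at most $8k^6$ requests, each with at most $2k^7$ patients and coordinates of order $k^5$, so the running time is polynomial. A non-Hamiltonian instance is never accepted.

Suppose that $V$ is Hamiltonian. We show by induction on $i\le k-1$ that $i$ rounds are completed without rejection, and that afterwards
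\begin{equation}\label{invariant}
\log\Theta(X)\ge-u\ell k-C_1(i+1)k^2\log k,
\end{equation}
where $C_1$ depends only on $\beta$ and $\varepsilon$. For $i=0$ this follows from Lemma 3.

We first note what \eqref{invariant} implies. We have $|X|\le2k$. By Lemma 3, an ordering that attains $\Theta(X)$, scaled by $1/\ell$, is a polygon of length at most
\[
k+\frac{C_1k^3\log k+2k\log G(0)}{u\ell}\le k+\zeta .
\]
By Lemma 4, all the recorded edges lie on one Hamiltonian cycle of $V$. In particular their endpoints belong to $V$. Lemma 4 also shows that every selected site is interior to the dilated union of the cells of $W$. The other points of $X$ are centres of dilated cells. Hence $X\cap\partial W=\emptyset$.

Now let $i<k-1$, so that $W\ne V$. Let $\Pi_j$ be the probability distribution on loops that is proportional to the summands in \eqref{rooted}. Given the loop, the jump at $o\notin X$ has law $\mathrm{Gamma}(L_o,1)$, so
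\[
H_j(o)=\mathbb{E}_{\Pi_j}\big[1-2^{-L_o}\big]\ge\tfrac12\,\Pi_j(L_o\ge1).
\]
Every loop in the support of $\Pi_j$ visits both $\ell W$ and $\ell(V\setminus W)$, and so visits $\partial W$. Thus $\sum_{o\in\partial W}H_j(o)\ge1/2$ for each $j$. It follows that some $o\in\partial W$ has $\sum_jH_j(o)\ge r/(16k^5)=k/16$. For this site \eqref{sandwich} gives $\hat S_o(t)\le e^{-k/16}<\varepsilon$, so at least one answer is smaller than $1/2$.

Conversely, whichever site $o$ is selected satisfies $\hat S_o(t)<1-\varepsilon$. By \eqref{sandwich}, $H_j(o)\ge\varepsilon/(2r)$ for some $j<r$. Two applications of Lemma 2 give
\[
(2k)!\,\Theta(X\cup\{o\})\ge I(0,\one_X+e_o)\ge I(j\one_X,\one_X+e_o)=H_j(o)\,I(j\one_X,\one_X)\ge\frac{\varepsilon}{2r}(r+1)^{-16G(0)k^2}\Theta(X).
\]
So $\log\Theta(X)$ decreases by $O(k^2\log k)$ in this round, and \eqref{invariant} holds for $i+1$ if $C_1$ is large enough. As noted above, this also ensures that $x'\in V$, which completes the induction.

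After $k-1$ rounds, the $k-1$ distinct recorded edges lie on one Hamiltonian cycle. They therefore form a Hamiltonian path with adjacent endpoints, and the reduction accepts. \qed

\end{document}
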